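# Concept Languages with Small Instance-Based Boundary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance-based maximal boundary sets are known to be a useful version-space representation when the concept language meets four abstract conditions. This paper determines how far these conditions reach. Three of them already force the language to be finite. The fourth, the property G, makes it a language of conjunctions over at most $\Gamma d$ Boolean attributes, where $\Gamma$ is the largest boundary-set size of one instance and $d$ is the VC dimension. The property G can be dropped at no worst-case cost, and the reach then grows exponentially. For languages of height $h\ge3$ the largest number of attributes needed is $\binom{\Gamma+h}{\Gamma}^{\Theta(1)}$, and for fixed $\Gamma$ it is $h^\Gamma$ up to logarithmic factors. The lower bounds hold even for numeric attributes.

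## 1 Introduction

A version space collects the concept descriptions that agree with the training data [17]. Its classical boundary sets may be exponentially large [12]. Smirnov, Sprinkhuizen-Kuyper and van den Herik [19] avoid this growth with instance-based maximal boundary sets (IBMBS), which keep a separate boundary set for each negative instance. They show that instances can be added, retracted and classified efficiently under four conditions:

- the concept language is admissible;
- it has the intersection-preserving property (IP);
- the maximal boundary set of any single instance is finite;
- it has the property G.

None of the conditions mentions attributes. Yet all the examples in [19] use conjunctions of attribute values, a case for which polynomial representations were already available [14].

In this paper we ask whether the IBMBS can handle any language that is *not* a language of conjunctions in disguise. Every finite language becomes conjunctive if enough attributes are invented, so the question is how many are needed. We measure this number against the size $\Gamma$ of a single-instance boundary set, which governs the running time, and the height $h$ of the language, which bounds the number of prediction mistakes.

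The answer depends on the property G. With it, $\Gamma h$ attributes always suffice. Without it, nearly $h^\Gamma$ may be necessary.

The paper proceeds as follows. Section 2 fixes the terminology. Section 3 proves that the first three conditions imply finiteness and gives a sharp bound on the number of distinguishable instances. Section 4 treats languages with the property G. Section 5 contains the main results, the lower bounds for languages without it. Section 6 shows that the IBMBS remain useful for these languages, and section 7 states the dual results. Earlier work is compared in section 8, and section 9 concludes.

## 2 Formalisation

Subsection 2.1 recalls the conditions of [19]. Subsection 2.2 makes precise what it means to encode a language by conjunctions.

### 2.1 One-Sided Languages

We identify a description with the set of instances it covers. A concept language $Lc$ is then a family of subsets of a universe $I$. A concept *misses* the instances it does not cover.

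The language is *admissible* if, in every subfamily, each member lies between a minimal and a maximal member. Finite languages are admissible. The language has the *property IP* if it is closed under intersections of nonempty subfamilies. We assume $I\in Lc$; adding $I$ preserves all four conditions and changes none of the sets $B(i)$ below.

**Notation 1.** $B(i)$ is the set of maximal concepts that miss $i$, written $G(\emptyset,\{i\})$ in [19]. We put $\mathcal B=\bigcup_{i\in I}B(i)$. Under the property IP, $cl(X)$ is the least concept containing $X\subseteq I$.

In an admissible language, for every concept $c$ and instance $i$,

$$i\notin c\iff c\subseteq g\text{ for some }g\in B(i).\tag{1}$$

Hence every concept is the intersection of the members of $\mathcal B$ that contain it. The empty intersection is $I$ throughout.

**Definition 2 (One-Sided Language, Property G).** *A language is one-sided if it is admissible, it has the property IP, and every $B(i)$ is finite. It has the property G if each $g\in\mathcal B$ belongs to $B(i)$ for every instance $i$ that $g$ misses.*

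The second part restates definition 24 of [19]. The usefulness result of [19] thus concerns the one-sided languages with the property G.

**Definition 3 (Characteristics).** *$\Gamma(Lc)$ is the largest size of a set $B(i)$. The height $h(Lc)$ is the largest length $h$ of a chain $c_0\subsetneq\dots\subsetneq c_h$ of concepts. The VC dimension $d(Lc)$ is the largest size of a shattered set, i.e., a set $X$ each of whose subsets has the form $c\cap X$ with $c\in Lc$.*

The characteristic $\Gamma$ is called $\Gamma_n$ in [19]. The closures of the initial segments of a shattered set form a chain, so $d\le h$. A learner that predicts with the closure of the positive instances seen so far makes at most $h$ mistakes on a target in $Lc$, since each mistake enlarges the closure (cf. [13]).

### 2.2 Conjunctive Encodings

**Definition 4 (Attribute Numbers).** *$att(Lc)$ is the least number of functions $f_j:I\to\{0,1\}$ such that every concept is a conjunction of tests $f_j(i)=1$. $\dim(Lc)$ is the least number of functions $f_j:I\to\mathbb R$ such that every concept is a conjunction of tests $f_j(i)\le\theta_j$, with thresholds depending on the concept.*

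The attributes are arbitrary functions and need not be easy to compute. Allowing negated tests or two-sided intervals changes the numbers by a factor of at most two. The indicator functions of the members of $\mathcal B$ show that

$$\dim(Lc)\le att(Lc)\le|\mathcal B|.\tag{2}$$

For a finite language with the property IP and at least two concepts, $\dim(Lc)$ is the usual order dimension of the lattice $(Lc,\subseteq)$. Indeed, attributes give the order embedding $c\mapsto(\max_{i\in c}f_j(i))_j$, with $\max\emptyset=-\infty$. Conversely, an order embedding $\varphi$ gives the attributes $\varphi(cl(\{i\}))$.

*Example 1.* Take the 1-CNF language on $k$ Boolean attributes, including the empty concept. Here $B(i)$ consists of the $k$ literals that $i$ falsifies. So $\Gamma=k$, $h=k+1$ and $|\mathcal B|=2k$. □

Our lower bounds use a standard colouring argument from dimension theory (see [8]). Let $Y\subseteq I$, and for each $y\in Y$ let $m_y$ be a concept that misses $y$. The *conflict graph* on $Y$ joins $x$ and $y$ if $x\in m_y$ and $y\in m_x$.

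**Lemma 5.** *$\dim(Lc)$ is at least the chromatic number of any conflict graph.*

*Proof.* Colour $y$ by an index $j$ whose test in $m_y$ fails for $y$. Then $f_j(x)<f_j(y)$ for all $x\in m_y$. Two adjacent vertices of colour $j$ would give two opposite strict inequalities. □

## 3 Finiteness

In [19] the sets $B(i)$ are required to be finite so that the representation is finite. This section shows that the requirement makes the whole language finite, and then bounds its size.

**Theorem 6 (Finiteness).** *A language is one-sided if and only if it is finite and has the property IP.*

*Proof.* Sufficiency is clear. Let $Lc$ be one-sided. Every concept $c$ equals $cl(X)$ for some finite $X$: take a maximal concept among the closures of the finite subsets of $c$.

Suppose $Lc$ is infinite. Choose a minimal concept $c$ that contains infinitely many concepts, and write $c=cl(X)$ with $X$ finite. Every concept strictly inside $c$ misses some $i\in X$. By (1) it lies in $c\cap g$ for some $g\in B(i)$. There are finitely many such concepts $c\cap g$. Each lies strictly inside $c$, and so contains only finitely many concepts. This is a contradiction. □

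*Example 2.* All three conditions are needed. Let $I$ be infinite. The power set violates only admissibility. The language consisting of $I$ and the sets $I\setminus\{i\}$ violates only the property IP. The language consisting of $\emptyset$, $I$ and the singletons violates only the finiteness of $B(i)$. □

Call an instance *proper* if some concept misses it. Call two instances *equivalent* if the same concepts cover them. By (1), $i$ and $j$ are equivalent exactly when $B(i)=B(j)$.

**Theorem 7 (Size).** *A one-sided language with characteristics $\Gamma$ and $h\ge1$ has at most $\binom{\Gamma+h-1}{\Gamma}$ pairwise inequivalent proper instances, and*

$$|\mathcal B|\le\binom{\Gamma+h}{\Gamma}-1.$$

*The first bound is attained for all $\Gamma\ge1$ and $h\ge2$.*

*Proof.* Let $X$ be a set of pairwise inequivalent proper instances. Suppose that $F\subseteq B(i)$ and $|B(i)\setminus F|\le a$ for all $i\in X$. Suppose also that chains of concepts contained in $cl(X)$ have length at most $b$. Put $U=\bigcup_{i\in X}B(i)\setminus F$. We show by induction on $a+b$ that

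$$|U|\le\binom{a+b}{a}-1,\qquad\text{and}\qquad |X|\le\binom{a+b-1}{a}\ \text{ if }b\ge1.$$

If $U=\emptyset$, then $|X|\le1$ and both claims hold. Otherwise $a,b\ge1$. Choose a maximal member $g$ of $U$. Put $X_1=\{i\in X\mid g\in B(i)\}$ and $X_0=X\setminus X_1$.

We claim that $X_0\subseteq g$. If $g$ missed some $i\in X_0$, then $g\subsetneq g'$ for some $g'\in B(i)$. Maximality of $g$ forces $g'\in F$. Then $g$ and $g'$ both belong to the antichain $B(j)$ for any $j\in X_1$, which is impossible.

Since $g$ misses the instances of $X_1$, it follows that $cl(X_0)\subsetneq cl(X)$. So the induction hypothesis applies to $X_0$ with $(F,a,b-1)$ and to $X_1$ with $(F\cup\{g\},a-1,b)$. It gives

$$|U|\le1+\left(\tbinom{a+b-1}{a}-1\right)+\left(\tbinom{a+b-1}{a-1}-1\right),\qquad |X|\le\tbinom{a+b-2}{a}+\tbinom{a+b-2}{a-1},$$

where for $b=1$ we use that $X_0$ is empty. Pascal's rule completes the induction. The bounds of the theorem are the case $(F,a,b)=(\emptyset,\Gamma,h)$.

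For sharpness, let the instances be the $\Gamma$-element subsets of a set $E$ of size $\Gamma+h-1$. Let the concepts be the sets $c_S=\{i\mid i\cap S=\emptyset\}$ for $S\subseteq E$. The nonempty concepts correspond, in reverse order, to the sets $S$ with $|S|\le h-1$. So the height is $h$. The sets $B(i)=\{c_{\{e\}}\mid e\in i\}$ are distinct and have size $\Gamma$. □

## 4 Languages with the Property G

This section answers our question for the languages covered by [19]. Theorem 8 says that they are all conjunctive over few attributes. Theorem 9 says that its count is almost optimal.

**Theorem 8.** *A one-sided language with the property G consists exactly of the conjunctions of a fixed set of at most $\Gamma d\le\Gamma h$ Boolean attributes.*

*Proof.* Let $X$ be a minimal finite set with $cl(X)=I$. For each $x\in X$ the concept $cl(X\setminus\{x\})$ misses $x$. The intersections of these concepts shatter $X$, so $|X|\le d$.

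Every $g\in\mathcal B$ differs from $I$ and therefore misses some $x\in X$. By the property G, $g\in B(x)$. Hence $|\mathcal B|\le\Gamma d$. By (1) and the property IP, the concepts are exactly the intersections of members of $\mathcal B$. □

**Theorem 9.** *Let $\Gamma$ be sufficiently large, $t=\lceil3\log_2\Gamma\rceil$ and $h\ge2t$. Some one-sided language with the property G has $\Gamma(Lc)\le\Gamma$, $h(Lc)\le h$ and $\dim(Lc)\ge\Gamma h/(4t^2)$.*

*Proof.* There is a graph on $\Gamma$ vertices with no independent set of size $t$, no complete bipartite subgraph $K_{t,t}$, and no vertex neighbourhood contained in another. Indeed, a uniformly random graph fails with probability at most

$$\Gamma^t2^{-t(t-1)/2}+\Gamma^{2t}2^{-t^2}+\Gamma^2(3/4)^{\Gamma-2}=o(1).$$

Take $s=\lfloor h/2t\rfloor$ copies of this graph and add all edges between different copies. Let $Lc$ consist of the intersections of the open neighbourhoods $N(v)$ in the resulting graph.

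These neighbourhoods are pairwise incomparable, so $B(x)=\{N(v)\mid x\notin N(v)\}$. This gives the property G and $\Gamma(Lc)\le\Gamma$. For $m_v=N(v)$ the conflict graph is the graph itself. Its chromatic number is at least $s\Gamma/t\ge\Gamma h/(4t^2)$.

Given a chain $c_0\subsetneq\dots\subsetneq c_\ell$, pick $x_j\in c_j\setminus c_{j-1}$ and $v_j$ with $c_{j-1}\subseteq N(v_j)$ and $x_j\notin N(v_j)$. Then $x_j$ and $v_j$ lie in the same copy, and $x_i\in N(v_j)$ for $i<j$. The $x_j$ are distinct, and so are the $v_j$. If $2t$ indices belonged to one copy, the first $t$ vertices $x_i$ and the last $t$ vertices $v_j$ would form a $K_{t,t}$ in it. Hence $\ell<2ts\le h$. □

## 5 Languages without the Property G

We now show that the much larger bound of theorem 7 is close to the truth when the property G is absent. Subsection 5.1 gives a general construction. It is applied to fixed $\Gamma$ in subsection 5.2, to arbitrary $\Gamma$ in subsection 5.3, and to bounded VC dimension in subsection 5.4.

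**Notation 10.** $D(\Gamma,h)$ is the largest value of $\dim(Lc)$ over the one-sided languages with $\Gamma(Lc)\le\Gamma$ and $h(Lc)\le h$.

### 5.1 Rules with Exceptions

The idea is to add concepts of the form "the rule $c$ holds, except for the instance $y$". Such a concept may miss many instances, but it can be a *maximal* concept missing an instance only for $y$. We can therefore add one for every instance, while each boundary set gains at most one element.

Let $K$ be a language with the property IP on a finite universe $I$, with $\emptyset,I\in K$ and closure operator $cl_K$. An *exception scheme* over $K$ consists of a set $Y\subseteq I$ and sets $m_y\subseteq I\setminus\{y\}$, for $y\in Y$, such that for all $x\in I$ and $y\in Y$,

$$x\notin m_y\ \Longrightarrow\ x\notin cl_K(m_y)\ \text{ or }\ (x\in Y\text{ and }m_y\subseteq m_x).\tag{3}$$

The scheme is *simple* if $m_y\cup\{y\}\in K$ for all $y\in Y$. In that case (3) holds automatically. A *run* is a sequence $y_1,y_2,\dots$ in $Y$ with $y_i\in m_{y_j}$ whenever $i<j$. Its terms are necessarily distinct.

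**Lemma 11.** *Let $Lc$ consist of all intersections of members of $K$ and of the sets $m_y$ of an exception scheme. Let $\omega$ be the clique number of the conflict graph and $\lambda$ the largest number of terms in a run. Then $Lc$ is one-sided, and:*

1. $\Gamma(Lc)\le\Gamma(K)+1$;
2. $d(Lc)\le d(K)+\omega$;
3. $h(Lc)\le h(K)+\lambda$;
4. *if the scheme is simple, then* $h(Lc)\le(\omega+1)\,h(K)$.

*Proof.* The language is finite and has the property IP. If $c\in Lc$ misses $x$, then so does one of the sets intersected to form $c$. By (3),

$$x\notin cl_K(c)\quad\text{or}\quad(x\in Y\text{ and }c\subseteq m_x).\tag{4}$$

*Part 1.* By (4), a maximal concept of $Lc$ that misses $x$ is either a maximal such concept of $K$ or the set $m_x$.

*Part 2.* Let $X$ be shattered. Let $X'$ consist of the $x\in X$ with $x\notin cl_K(X\setminus\{x\})$. Then $K$ shatters $X'$. For $x\in X\setminus X'$, formula (4) applied to $c=cl(X\setminus\{x\})$ gives $X\setminus\{x\}\subseteq m_x$. So $X\setminus X'$ is a clique.

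*Part 3.* Given a chain $c_0\subsetneq\dots\subsetneq c_\ell$, pick $x_j\in c_j\setminus c_{j-1}$. If $x_j\notin cl_K(c_{j-1})$, then $cl_K(c_{j-1})\subsetneq cl_K(c_j)$. This happens at most $h(K)$ times. For the other indices, (4) gives $c_{j-1}\subseteq m_{x_j}$, so the corresponding $x_j$ form a run.

*Part 4.* For a run put $u_j=cl_K(\{y_1,\dots,y_j\})$. Since the scheme is simple, $u_j\subseteq m_{y_j}\cup\{y_j\}$. Terms with the same $u_j$ therefore form a clique. The $u_j$ are nested and nonempty, so they take at most $h(K)$ values. Thus $\lambda\le\omega\,h(K)$, and part 3 applies. □

Our main base languages are powers. Let $K_0$ be a language with the property IP on a finite set $V$, with $\emptyset,V\in K_0$. Let $K_0^k$ consist of the products of $k$ members of $K_0$. It has the property IP. A product misses a vector exactly when some factor misses the corresponding coordinate, and a product can grow only if a factor grows. Hence

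$$\Gamma(K_0^k)\le k\,\Gamma(K_0),\qquad h(K_0^k)\le k\,h(K_0).\tag{5}$$

The power set of $V$ has $\Gamma=1$ and $h=|V|$.

### 5.2 Boundary Sets of Fixed Size

For fixed $\Gamma$, theorem 7 and (2) give $D(\Gamma,h)=O(h^\Gamma)$. The next theorem shows that this exponent is exact.

**Theorem 12.** *For every $\Gamma\ge1$ there is a constant $\delta_\Gamma>0$ such that, for all sufficiently large $h$,*

$$\delta_\Gamma\,\frac{h^\Gamma}{(\log h)^{2\Gamma-2}}\ \le\ D(\Gamma,h)\ <\ \binom{\Gamma+h}{\Gamma}.$$

*Proof.* For $\Gamma=1$, take the power set of $h$ instances and apply lemma 5 with $m_y=I\setminus\{y\}$. This gives $D(1,h)\ge h$. For $\Gamma\ge2$ put

$$k=\Gamma-1,\quad q=\Big\lfloor\frac h{\Gamma+1}\Big\rfloor,\quad r=1+\lceil4^{k+1}k\ln q\rceil,\quad\rho=k!\,r^k,\quad s=\lceil q/\rho\rceil.$$

Then $\rho=O((\log q)^k)$, so $\rho\le q$ for large $h$. We write $[q]=\{1,\dots,q\}$.

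*Choice of the rules.* For each $v\in[q]^k$ and $t\le k$, choose a set $T_t(v)\subseteq[q]$ that contains $v_t$ and contains each other value with probability $1/2$. All choices are independent. Put $R(v)=T_1(v)\times\dots\times T_k(v)$.

A *sunflower* is a sequence $v^1,\dots,v^r$ of distinct vectors whose entries in each coordinate are all equal or all different. The Erdős–Rado lemma [5] states that, among more than $k!(r-1)^k$ sets of size $k$, there are $r$ whose pairwise intersections coincide. Applied to the sets $\{(t,v_t)\mid t\le k\}$, it shows that any $\rho$ distinct vectors include a sunflower.

Call a sunflower *bad* if either

- $v^i\in R(v^j)$ for all $i<j$, or
- no pair $i\ne j$ has both $v^i\in R(v^j)$ and $v^j\in R(v^i)$.

For a fixed sunflower, the events $v^i\in R(v^j)$ with $i\ne j$ depend on disjoint sets of random choices. Each has probability between $2^{-k}$ and $1/2$. So the sunflower is bad with probability at most

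$$2^{-\binom r2}+(1-4^{-k})^{\binom r2}\le2\exp\!\Big(-4^{-k}\tbinom r2\Big)\le2q^{-2kr}.$$

There are at most $q^{kr}$ sunflowers. We may therefore fix the rules so that none is bad.

*The language.* Let $I=Y=[q]^k\times[s]$. Let $K$ consist of the sets $T_1\times\dots\times T_k\times[s]$ with all $T_t\subseteq[q]$. By (5), $\Gamma(K)\le k$ and $h(K)\le kq$. Apply lemma 11 to the simple scheme

$$m_{(v,\sigma)}=\big(R(v)\times[s]\big)\setminus\{(v,\sigma)\}.$$

Part 1 gives $\Gamma(Lc)\le\Gamma$.

A run involves fewer than $\rho$ distinct vectors $v$. Otherwise a sunflower among them, taken in order of first appearance, would be bad. Hence $\lambda\le\rho s\le q+\rho\le2q$, and part 3 gives $h(Lc)\le(k+2)q\le h$.

Two instances with the same vector conflict. An independent set of the conflict graph thus has distinct vectors. It has fewer than $\rho$ of them, since a sunflower among them would be bad. By lemma 5,

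$$\dim(Lc)\ge sq^k/\rho\ge q^\Gamma/\rho^2.\qquad\square$$

### 5.3 Boundary Sets of Arbitrary Size

In applications such as example 1, $\Gamma$ grows together with $h$. The constants in theorem 12 then become too weak. We replace the random rules by algebraic ones and allow exceptions only at a sparse set of instances.

**Lemma 13.** *Let $p\ge3^8$ be prime and $k\ge1$. There are one-sided languages $L_1$ and $L_2$, both with $\dim\ge p^{k/4}/2$, such that*

$$\Gamma(L_1)\le k+1,\quad h(L_1)\le25kp^2,\qquad\Gamma(L_2)\le kp^2+1,\quad h(L_2)\le125k.$$

*Proof.* Let $V=\mathbb F_p^2$. Let $A$ be the symmetric 0/1 matrix that has a 1 at $((a,b),(a',b'))$ exactly when $b+b'=aa'$. Its off-diagonal entries define a graph $H$, an affine form of the polarity graph of [6]. Let $N[v]$ consist of $v$ and its neighbours in $H$. For $y\in I=V^k$ put

$$R(y)=N[y_1]\times\dots\times N[y_k],\qquad m_y=R(y)\setminus\{y\}.$$

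Distinct $x$ and $y$ conflict exactly when $x\in R(y)$.

*Independent sets.* We use the eigenvalue argument of Lovász for graph powers [16]. Every row of $A$ sums to $p$. Counting the solutions of two linear equations gives $A^2=p\,\mathrm{Id}+J-E$. Here $J$ is the all-ones matrix, and $E$ has a 1 exactly where $a=a'$.

As $E$ is positive semidefinite, the eigenvalues of $A$ on the orthogonal complement of the all-ones vector are at least $-\sqrt p$. In the semidefinite order we therefore have

$$W:=A+\sqrt p\,\mathrm{Id}\ \succeq\ \beta J\ \succeq\ 0,\qquad\beta=(p+\sqrt p)/p^2.$$

It follows that $W^{\otimes k}\succeq\beta^kJ^{\otimes k}$. On a conflict-free set $T\subseteq I$, the matrix $W^{\otimes k}$ is diagonal, with entries at most $(1+\sqrt p)^k$. Evaluating both quadratic forms at the indicator vector of $T$ gives $\beta^k|T|^2\le(1+\sqrt p)^k|T|$. Thus

$$|T|\le p^{3k/2}.\tag{6}$$

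*Cliques.* Two distinct vertices of $H$ have at most one common neighbour. So cliques of $H$ have at most three vertices, and each edge lies in just one maximal clique. No vertex is isolated, so $H$ has at most $p^3$ maximal cliques. A set of pairwise conflicting vectors projects to a clique in every coordinate. It therefore lies in one of at most $p^{3k}$ products of maximal cliques, each of size at most $3^k$.

*Choice of $Y$.* Put each vector into $Y$ independently with probability $p^{-k/4}$. Since $3\le p^{1/8}$, the probability that one of these products receives 25 or more vectors is at most

$$p^{3k}\big(3^kp^{-k/4}\big)^{25}\le p^{3k-25k/8}=p^{-k/8}\le1/3.$$

By Chebyshev's inequality, $|Y|<p^{7k/4}/2$ has probability at most $4p^{-7k/4}<1/2$. Fix a set $Y$ that avoids both events. Its conflict graph has $\omega\le24$ and, by (6), chromatic number at least $p^{k/4}/2$.

*The languages.* The sets $m_y$, for $y\in Y$, form a simple scheme over $K_0^k$ whenever $K_0$ contains every $N[v]$.

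For $L_1$ let $K_0$ be the power set of $V$. Then $\Gamma(K_0)=1$ and $h(K_0)=p^2$.

For $L_2$ let $K_0$ consist of the intersections of the sets $N[v]$; these include $V$ and $\emptyset$. Then $\Gamma(K_0)\le p^2$. Each $N[v]$ has at least $p$ elements, and $|N[u]\cap N[v]|\le3$ for $u\ne v$. So a chain in $K_0$ contains, besides $V$, at most one set $N[v]$ and at most four smaller sets. Hence $h(K_0)\le5$.

The claims now follow from (5), lemma 5, and parts 1 and 4 of lemma 11. □

Lemma 13 determines the logarithm of $D(\Gamma,h)$ up to a constant factor, whatever the relative sizes of $\Gamma$ and $h$.

**Theorem 14.** *There is an absolute constant $\varepsilon>0$ such that, for all $\Gamma\ge1$ and $h\ge3$,*

$$\binom{\Gamma+h}{\Gamma}^{\varepsilon}\le D(\Gamma,h)<\binom{\Gamma+h}{\Gamma}.$$

*Proof.* The upper bound follows from theorem 7 and (2). Put $\mu=\min(\Gamma,h)$, $\nu=\max(\Gamma,h)$ and $\kappa=100\cdot3^{16}$.

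Suppose first that $\mu\ge\kappa$. Let $k=\lfloor\mu/\kappa\rfloor$ and $z=\sqrt{\nu/(25k)}$. By Bertrand's postulate there is a prime $p\in[z/2,z]$. Then

$$125k\le\mu,\qquad25kp^2\le\nu,\qquad p\ge3^8\sqrt{\nu/\mu}.$$

Use $L_1$ if $\Gamma\le h$, and $L_2$ otherwise. This gives

$$D(\Gamma,h)\ge\tfrac12\big(9(\nu/\mu)^{1/8}\big)^k\ge(2e\nu/\mu)^{k/8}\ge\binom{\Gamma+h}{\Gamma}^{1/(16\kappa)}.$$

The last step uses $k\ge\mu/(2\kappa)$ and $\binom{\mu+\nu}{\mu}\le(2e\nu/\mu)^\mu$.

Now suppose that $\mu<\kappa$. Then $\binom{\Gamma+h}{\Gamma}\le(\nu+1)^\kappa$, so it suffices to bound $D(\Gamma,h)$ below by a fixed positive power of $\nu+1$. We know that $D(\Gamma,h)\ge h\ge3$. This settles the case $\nu=h$ and all bounded values of $\Gamma$.

For large $\nu=\Gamma$, choose a prime $p$ between $\sqrt\Gamma/2$ and $\sqrt\Gamma$. The subspaces of the projective plane of order $p$ form a language of height 3 whose sets $B(i)$ have size $p^2$. Füredi and Kahn [9] proved that its order dimension is $\Omega(p/\log p)$, which suffices. □

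The restriction $h\ge3$ is necessary, since lattices of height 2 have order dimension at most 2. By (2), theorems 12 and 14 also hold with $att$ in place of $\dim$.

### 5.4 Bounded VC Dimension

Theorem 8 bounds the number of attributes by $\Gamma$ and $d$ alone. Without the property G no such bound exists, even for numeric attributes.

**Theorem 15.** *There are one-sided languages with $\Gamma\le3$, $d\le4$ and arbitrarily large $\dim$.*

*Proof.* Two rectangles *overlap* if they intersect and neither contains the other. There are finite families of axis-parallel rectangles in the plane whose overlap graphs are triangle-free and have arbitrarily large chromatic number [18] (see also [16a]). Let $I=Y$ be such a family.

Write $l(x)$ and $u(x)$ for the lower-left and upper-right corners of $x$, and compare points coordinatewise. Let $K$ consist of the sets $\{x\mid l(x)\le\theta\}$ for $\theta\in\mathbb R^2$. Then $\Gamma(K)\le2$ and $d(K)\le2$. Put

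$$m_y=\{x\mid l(x)\le u(y)\text{ and }x\not\supseteq y\}.$$

To check (3), let $x\notin m_y$. If $l(x)\not\le u(y)$, then $x\notin cl_K(m_y)$. Otherwise $x\supseteq y$. In that case every $w\in m_y$ has $l(w)\le u(y)\le u(x)$ and $w\not\supseteq x$, so $m_y\subseteq m_x$.

The conflict graph is exactly the overlap graph, so $\omega\le2$. Lemma 5 and parts 1 and 2 of lemma 11 finish the proof. □

## 6 Usefulness without the Property G

The languages of section 5 lie outside the usefulness result of [19]. This section shows that the IBMBS nevertheless handle them. In [19] the property G serves only to retract positive instances. That task can also be done by the counting technique familiar from view maintenance [11].

**Proposition 16.** *If counters are added to the IBMBS, the worst-case bounds in table 1 of [19] hold for every one-sided language.*

*Proof.* As in [19], let $I^+$ and $I^-$ be the training sets, $t_m$ the time of a cover test, and $t_n^\uparrow$ the time to generate a set $B(n)$. For each $n\in I^-$ and $g\in B(n)$, store the number of instances of $I^+$ that $g$ misses. By theorem 19 of [19], the boundary set $G(I^+,\{n\})$ consists of the $g$ whose counter is zero. We keep these in a list.

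The space is $O(|I^+|+|I^-|\Gamma)$. Adding or retracting a positive instance takes $O(|I^-|\Gamma t_m)$ time. Adding a negative instance takes $O(t_n^\uparrow+|I^+|\Gamma t_m)$ time, and retracting it discards its record. The collapse and classification algorithms need only the property IP and run unchanged. □

**Corollary 17.** *For every positive multiple $k$ of 4 there is a language on $O(k)$-bit instances, specified by $O(k)$ bits, such that:*

1. *every IBMBS operation takes time polynomial in $k$ and at most linear in the number of training instances;*
2. *the IBMBS learn every target concept with $O(k)$ mistakes;*
3. *every conjunctive encoding, Boolean or numeric, needs $2^{\Omega(k)}$ attributes.*

*Proof.* Fix $p$ and take $L_1$ from lemma 13. This gives part 3.

The choice of $Y$ needs only 25-wise independence. Identify $V^k$ with the field of order $p^{2k}$, and fix an $\mathbb F_p$-subspace $S$ of codimension $k/4$. A random polynomial of degree at most 24 has 25-wise independent uniform values. So we may take $Y=\{y\mid f(y)\in S\}$ for some such polynomial $f$.

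The set $B(x)$ consists of the $k$ concepts $\{w\mid w_t\ne x_t\}$, together with $m_x$ if $x\in Y$. Indeed, these concepts are pairwise incomparable, and by the proof of lemma 11 there are no others. Generating $B(x)$ and testing its members take time polynomial in $k$. Proposition 16 now gives part 1.

For part 2, predict "+" exactly when the unanimous vote is "+". This is prediction with $cl(I^+)$, which makes at most $h(L_1)=O(k)$ mistakes. □

## 7 Instance-Based Minimal Boundary Sets

Complementing all concepts preserves $h$ and $d$. It exchanges maximal with minimal boundary sets, the property IP with the union-preserving property, and the property G with the property S of [19]. All our results therefore hold for instance-based minimal boundary sets, with the characteristic $\Sigma_p$ of [19] in place of $\Gamma$ and disjunctions in place of conjunctions.

## 8 Comparison with Relevant Work

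We compare the results first with work on version spaces and then with work on order dimension.

The representations of [14,19] come with sufficient conditions for efficiency. Those works do not determine which languages meet the conditions of [19], or how far such languages are from conjunctions. Theorems 6 and 8 supply this information. Corollary 17 shows that a small change to the representation takes it exponentially beyond every conjunctive encoding.

In the theory of closure systems, the members of $B(i)$ are called the copoints attached to $i$. For $\Gamma=1$ the language is a distributive lattice. In that case theorem 7 reduces to the classical count of irreducible elements that follows from Birkhoff's representation [2], and Dilworth's theorem [4] gives $\dim=d$. Our results describe what replaces these facts for larger $\Gamma$. The induction in theorem 7 has the form of the Erdős–Szekeres recursion [7]. A simple exception duplicates concepts in an interval of the base language, and is in this respect akin to Day's doubling construction [3].

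Subspace and partition lattices are classical sources of large order dimension [9,10]. They have the property G, so by theorem 8 they cannot exceed $\Gamma h$. For convex geometries, Beagley and Morris [1] found copoint graphs with clique number 2 and unbounded chromatic number. Knauer and Trotter [15] separated the order dimension of convex geometries from their VC dimension. Neither result imposes a bound on $\Gamma$, whereas theorem 15 has $\Gamma\le3$. Moreover, a convex geometry has only $h$ points, so it too has dimension at most $\Gamma h$. We know of no earlier lower bounds of the order given by theorems 12 and 14.

## 9 Conclusion

We asked whether one-sided instance-based boundary sets reach beyond conjunctions. Under the original four conditions they do not: the language is finite and conjunctive over at most $\Gamma d$ attributes. Once the property G is replaced by counters they do, by an exponential margin. Table 1 collects the bounds.

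**Table 1.** Largest Number of Attributes Needed to Encode a One-Sided Language

| Given | With the property G | In general |
|---|---|---|
| fixed $\Gamma$, growing $h$ | $\Theta(h)$ | $h^\Gamma$, up to a factor $O((\log h)^{2\Gamma-2})$ |
| any $\Gamma$ and $h\ge3$ | at most $\Gamma h$ | $\binom{\Gamma+h}{\Gamma}^{\Theta(1)}$ |
| $\Gamma\ge3$ and $d\ge4$ | at most $\Gamma d$ | unbounded |

Two questions remain open. We do not know whether the logarithmic factor in theorem 12 can be removed. Nor do we know whether $\dim$ is bounded by a function of $d$ when $\Gamma=2$.
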